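# Optimal regret for the stochastic and the adversarial Bandits with Knapsack

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Bandits with Knapsack (BwK) with one resource and no time horizon. A player with budget $B$ chooses among $K$ actions, with rewards in $[0,1]$ and costs in $[c_{\min},1]$. Rangi, Franceschetti and Tran-Thanh stated regret bounds of order $\log^2 B$ in the stochastic setting and $\sqrt{KB\log K/c_{\min}^3}$ in the adversarial setting for one algorithm. We propose INF.BwK, which reduces BwK to an ordinary bandit problem by rejection sampling. Its stochastic regret is $O(\log B)$. Its adversarial regret is $O(\sqrt{KB}/c_{\min})$, plus a charge that arises only when costs differ between actions and the efficiency of the best action changes over time. We prove that the rate is optimal, and that the charge, which is missing from the earlier bound, is necessary. A second algorithm, INF++.BwK, keeps these guarantees and attains the exact optimal coefficient of $\log B$ for every joint distribution of rewards and costs. Finally, for costs as large as $B^\alpha$ with $\alpha<1$, we show that the minimax stochastic regret has order $\sqrt K B^{(1+\alpha)/2}$, which rules out the $O(B^\alpha)$ regret that those authors asked for.

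## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, a player learns which action is best while being paid for the actions it tries. Often the limit on play is a budget rather than a number of rounds. An advertiser bids until its money is spent, and a server runs jobs until its allotted processor time is used. In Bandits with Knapsack (BwK), each action returns a reward and a cost, neither known in advance, and play ends when the costs exceed a budget $B$. The length of the game therefore depends on the player's choices.

In *stochastic* BwK the outcomes of each action are i.i.d., and the best action has the largest *efficiency*, the ratio of mean reward to mean cost. In *adversarial* BwK an oblivious adversary chooses the outcomes. A player who does not know which setting holds needs one algorithm for both.

Rangi et al. (2018) posed this problem and proposed EXP3++.BwK. Write $\Lambda=1/c_{\min}$, and let $\Delta(i)$ be the efficiency gap of action $i$. Their stated bounds appear in Table 1 and leave three questions. Can the extra $\log B$ in the stochastic bound be removed? Can the extra $\sqrt{\Lambda\log K}$ in the adversarial bound be removed? And for which adversaries is such a bound true? The last question arises because their proof takes the player and the best action to exhaust their budgets within $K\Lambda$ rounds of each other, which can fail when costs differ between actions.

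We make three contributions. First, we give a simple algorithm, INF.BwK, that removes both extra factors. Against every oblivious adversary, and for every interval $I\subseteq[0,\Lambda]$, its regret is at most

$$|I|\,H+O\big(\Lambda\sqrt{KB}+\Lambda D(I)\big).$$

Here $H$ is the amount of budget that a strategy can spend at different times from the best action, and $D(I)$ measures how far the efficiency of that action strays from $I$. The algorithm knows none of $I$, $H$ and $D(I)$. Each of the three terms is necessary, and the coefficient $1$ of the first is exact.

Second, we give INF++.BwK, which has the same guarantees and also matches the asymptotic lower bound on every stochastic instance. Theorems 3 and 4, which state this, are our main result. Third, we answer the question of Rangi et al. about large costs.

| Algorithm | Stochastic regret | Adversarial regret |
|---|---|---|
| UCB-B1 (Cayci et al., 2020) | $O(\log B)$, coefficient not tight | none |
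| EXP3++.BwK, as stated by Rangi et al. (2018) | $O\big(\sum_i\Lambda^2\log^2(\Lambda B)/\Delta(i)\big)$ | $O(\Lambda^{3/2}\sqrt{KB\log K})$; see Theorem 2(b) |
| INF.BwK (this work) | $O\big(K\Lambda+\sum_i\Lambda^2\log B/\Delta(i)\big)$ | $\lvert I\rvert H+O(\Lambda\sqrt{KB}+\Lambda D(I))$ |
| INF++.BwK (this work) | the same, and $(C^*+o(1))\log B$ | the same |
| Lower bounds (this work) | $(C^*-o(1))\log B$ | each term is necessary |

*Table 1: Guarantees for BwK with one resource. Sums run over suboptimal actions, and $C^*$ is defined in (6).*

### 1.1 Related Work

Bubeck and Slivkins (2012) introduced the "best of both worlds" problem for MAB. Their algorithm, like that of Auer and Chiang (2016), tests the stochastic hypothesis and switches permanently when a test fails. Wei and Luo (2018) obtained logarithmic regret with a log-barrier regularizer. Tsallis-INF (Zimmert and Seldin, 2021) has the optimal order in both settings, and Ito (2021) extended its analysis to several optimal actions. We use it as a subroutine.

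For stochastic BwK, Tran-Thanh et al. (2012), Ding et al. (2013), and Flajolet and Jaillet (2015) proved logarithmic regret. Cayci et al. (2020) allowed correlated rewards and costs, and matched their lower bound up to a constant factor in the Gaussian case. Luedtke et al. (2019) obtained exact constants with known costs and a per-round budget. Badanidiyuru et al. (2018) determined the minimax rate up to logarithmic factors. These algorithms have no adversarial guarantee.

For adversarial BwK with a time horizon and a free null action, Immorlica et al. (2019) showed that sublinear regret is impossible. They, and Kesselheim and Singla (2020), studied competitive ratios. Castiglioni et al. (2022) and Fikioris and Tardos (2023) combined competitive ratios with square-root stochastic regret. Braverman et al. (2025) obtained sublinear regret against comparators that spend almost evenly; see also Braverman et al. (2026). These works do not give logarithmic stochastic regret.

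Several of our tools have precedents. Xia et al. (2015) turned costs into Bernoulli trials. Neu and Bartók (2013) and Agrawal et al. (2019) estimated reciprocals and ratios by repeating a trial a geometric number of times. Our second algorithm uses the dual form of the minimum divergence and the randomized exploration of Honda and Takemura (2010, 2011). It also uses an identity familiar from log-barrier methods, the Lagrangian payoffs of Immorlica et al., and a permanent switch as above.

## 2 Problem Formulation

There are $K\ge2$ actions and a budget $B\ge2$. In round $t$, action $i$ has reward $r_t(i)\in[0,1]$ and cost $c_t(i)\in[c_{\min},1]$. The player knows $K$, $B$ and $c_{\min}>0$. It chooses $i_t$ and observes only the outcome of $i_t$.

Let $\tau$ be the first round in which the total cost exceeds $B$. The game then ends, and the reward of that round is lost. The gain of a strategy $\mathcal A$ is $G(\mathcal A)=\mathbf E\sum_{t<\tau}r_t(i_t)$. With $T=\lfloor\Lambda B\rfloor+1$, we always have

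$$B<\tau\le T,\qquad B<\sum_{t\le\tau}c_t(i_t)\le B+1.\tag{1}$$

Before the game, the adversary fixes the law of the outcome vector $(r_t(i),c_t(i))_{i\in[K]}$ for every $t\ge1$. Different rounds are independent. Point masses are allowed, so every deterministic sequence is included. The means are $\mu_t(i)$ and $\rho_t(i)$.

Let $\mathcal F_t$ be generated by all outcomes, actions and coins of rounds $1,\dots,t$. Since $i_t$ is chosen before the outcomes of round $t$ are drawn, we may replace rewards and costs by their means in the expectation of a sum up to a bounded stopping time. We do so without comment. Constants in $O(\cdot)$ in the theorems are universal, while $o(\cdot)$ refers to $B\to\infty$ with the other parameters fixed.

**The stochastic setting.** Here the law does not depend on $t$. Put

$$e(i)=\frac{\mu(i)}{\rho(i)},\qquad e^*=\max_i e(i),\qquad \Delta(i)=e^*-e(i),\qquad g(i)=\rho(i)\Delta(i).$$

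An action is *optimal* if $\Delta(i)=0$. The regret is $R(\mathcal A)=\sup_{\mathcal A'}G(\mathcal A')-G(\mathcal A)$. Let $\bar R(\mathcal A)=\mathbf E\sum_{t\le\tau}g(i_t)$. Since $\mu(i)=e^*\rho(i)-g(i)$, (1) shows that $G+\bar R$ lies in $[e^*B-1,\,e^*B+\Lambda]$ for every strategy. Hence

$$|R(\mathcal A)-\bar R(\mathcal A)|\le2\Lambda.\tag{2}$$

This also holds for the regret against the best fixed action.

**The adversarial setting.** Let $G(i)$ be the gain from always playing $i$. Let $i^*$ maximize $G(i)$, and let $\tau^*$ be its final round. The regret is $R(\mathcal A)=G(i^*)-G(\mathcal A)$.

Define the *local efficiency*

$$\bar e_t(i)=\sum_{s\ge t}\mu_s(i)\prod_{v=t}^{s-1}\big(1-\rho_v(i)\big)\in[0,\Lambda].$$

It is a weighted average of the ratios $\mu_s(i)/\rho_s(i)$, and measures what roughly the next unit of budget buys from action $i$. In the stochastic setting it equals $e(i)$. The recursion $\bar e_t=\mu_t+(1-\rho_t)\bar e_{t+1}$ telescopes, so for every interval $P$ of rounds,

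$$\Big|\sum_{t\in P}\big(\mu_t(i)-\rho_t(i)\bar e_{t+1}(i)\big)\Big|\le\Lambda.\tag{3}$$

Run $i^*$ and a strategy $\mathcal A$ on the same outcomes. Put $y_t=\rho_t(i^*)\mathbf 1\{t\le\tau^*\}$ and $z_t=\rho_t(i_t)\mathbf 1\{t\le\tau\}$. For a closed interval $I\subseteq[0,\Lambda]$ of length $|I|$, define

$$H=\sup_{\mathcal A}\mathbf E\sum_t(y_t-z_t)^+,\qquad D(I)=\sum_{t\le T}\rho_t(i^*)\operatorname{dist}\big(\bar e_{t+1}(i^*),I\big).$$

Both depend only on the instance. By (1), $\mathbf E\sum_ty_t\le B+1$ and $\sum_t\min(y_t,z_t)\ge c_{\min}B$. Therefore $H\le(1-c_{\min})B+1$.

## 3 Adversarial BwK

This section introduces INF.BwK, bounds its adversarial regret, and shows that each term of the bound is needed.

> **Algorithm 1: INF.BwK** on an action set $S$ (by default $S=[K]$)
>
> Start Tsallis-INF on $S$. Until the budget is exhausted:
>
> 1. Obtain an action $J$ from Tsallis-INF.
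> 2. Play $J$ in the current round $t$, and draw $U_t$ uniformly from $[0,1]$.
> 3. If $U_t>c_t(J)$, discard the observation and repeat step 2 with the same $J$.
> 4. Otherwise *accept* the round, report the loss $1-c_{\min}\,r_t(J)/c_t(J)$ to Tsallis-INF, and return to step 1.

EXP3.BwK uses the ratio $r/c$ from every round. This ranks actions by $\mathbf E[r/c]$ rather than $\mu/\rho$, and gives cheap and expensive rounds equal weight. Rejection corrects both effects, because

$$\mathbf P(U\le c)=\mathbf E[c],\qquad \mathbf E\big[\mathbf 1\{U\le c\}\,r/c\big]=\mathbf E[r].$$

Each decision of Tsallis-INF thus spends one unit of budget in expectation, whatever the action and the cost sequence. The accepted ratio is a bounded, unbiased estimate of the reward that this unit buys.

**Theorem 1.** *For every adversary and every action $i$, INF.BwK satisfies*

$$\mathbf E\sum_{t\le\tau}c_t(i_t)\,\bar e_{t+1}(i)-G(\mathrm{INF.BwK})\le O(\Lambda\sqrt{KB}).\tag{4}$$

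*Moreover, for every closed interval $I\subseteq[0,\Lambda]$,*

$$R\le|I|\,H+O\big(\Lambda\sqrt{KB}+\Lambda D(I)\big).\tag{5}$$

*Outline of the proof.* The accepted rounds form an MAB game of about $B$ rounds against an adaptive adversary, and the guarantee of Tsallis-INF in that game gives (4). The benchmark in (4) values the player's spending at the local efficiency of $i$. By (3), $G(i^*)$ values the spending of $i^*$ in the same way. The two schedules differ by moving about $H$ units of budget at most, and each moved unit changes value by at most $|I|$, apart from the deviations counted by $D(I)$. The full proof is in Section 7.1.

Inequality (4) is an efficiency guarantee with no extra term. For the regret in reward, (5) has three notable cases.

- If all actions have the same cost in each round, then $H=0$. Taking $I=[0,\Lambda]$ gives $R\le O(\Lambda\sqrt{KB})$, however the rewards and the common cost vary.
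- If $\mu_t(i^*)/\rho_t(i^*)$ is constant, take $I$ to be that point. Again $R\le O(\Lambda\sqrt{KB})$, although all costs and all other rewards may be arbitrary.
- On every instance, $I=[0,\Lambda]$ gives $R\le(\Lambda-1)B+O(\Lambda\sqrt{KB})$.

For the lower bounds, call an algorithm *consistent* if its regret is $o(B)$ on every stochastic instance.

**Theorem 2.**

*(a) If $B\ge8K$, every strategy has regret at least $\Lambda(\sqrt{KB}/1024-2)$ on some stochastic instance, even against the best fixed action.*

*(b) Fix $v\in(0,\Lambda]$, $h\in(0,1-c_{\min}]$ and $\eta>0$. For every consistent algorithm and all large $B$, there is a deterministic sequence with*

$$H\le hB+1,\qquad D([0,v])=0,\qquad D(\{v\})\le v(1-h)B,\qquad R\ge(vh-\eta)B.$$

*Proof.* (a) We perturb the costs, as in Badanidiyuru et al. (2018). Let $q=c_{\min}/2$ and $\varepsilon=\sqrt{K/B}\le1/2$. In instance $0$, every action gives $(r,c)=(0,1)$ with probability $q$, and $(1,c_{\min})$ otherwise. Instance $j$ replaces $q$ by $q'=(1-\varepsilon)q$ for action $j$.

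In instance $j$ we have $e^*\ge\Lambda(2-c_{\min})/(3-c_{\min})\ge\Lambda/2$. Thus each $i\ne j$ has

$$g(i)=(q-q')\big(1+e^*(1-c_{\min})\big)\ge\varepsilon/4.$$

One play of $j$ contributes at most $(q-q')^2/(q'(1-q'))\le2c_{\min}\varepsilon^2$ to the Kullback–Leibler divergence of instance $0$ from instance $j$.

Consider the first $n=\lfloor\Lambda B/16\rfloor\ge\Lambda B/32$ rounds, continuing the strategy arbitrarily if it stops. In instance $0$, some $j$ is played at most $n/K$ times in expectation. For this $j$ the divergence between the histories is at most $1/8$. By Pinsker's inequality, in instance $j$ the expected number of plays of $j$ is at most $n/K+n/4\le3n/4$.

Mean costs are at most $3c_{\min}/2$, so Markov's inequality gives $\mathbf P(\tau\le n)\le3/32$. The actual game therefore has at least $n/8$ suboptimal plays in expectation. Hence $\bar R\ge\varepsilon n/32\ge\Lambda\sqrt{KB}/1024$, and (2) applies.

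(b) We adapt the spend-or-save example of Immorlica et al. (2019). Put $c'=c_{\min}/(1-h)\le1$, $n=\lfloor B/c'\rfloor$ and $\xi=\min\{\eta,vh,1\}/2$. Action 1 always costs $c'$ and pays $\xi c'$. Every other action costs $c_{\min}$, pays $0$ through round $n$, and pays $vc_{\min}$ afterwards.

Through round $n$, this agrees with the stochastic instance in which the other actions never pay. By consistency, the number $m$ of their plays in these rounds has $\mathbf Em=o(B)$. At most $m+1$ units of budget remain after round $n$, so the gain is at most $\xi B+\Lambda(\mathbf Em+1)$.

On the other hand, $G(2)=vc_{\min}(\lfloor\Lambda B\rfloor-n)\ge vhB-1$. For large $B$, action 2 is therefore a best fixed action, and the regret bound follows.

Every strategy has $\tau\ge n+1$, so $H\le B+1-c_{\min}(n+1)\le hB+1$. The local efficiency of action 2 lies in $[0,v]$ and equals $v$ after round $n$. This gives both statements about $D$. ∎

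Part (a) proves the rate stated in Theorem 2 of Rangi et al. Their construction has constant costs, and so yields only $\sqrt{\Lambda KB}$.

Part (b) shows that the coefficient of $|I|H$ in (5) cannot be lowered. With $h=1-c_{\min}$, it shows that the coefficient of $D(I)$ must be at least $\Lambda-1$. Taking also $v=\Lambda$ shows that the worst-case term $(\Lambda-1)B$ is optimal among consistent algorithms.

The proof of (b) uses consistency on just one deterministic instance. Consequently, when $c_{\min}<1$, no algorithm has $o(B)$ regret on all deterministic sequences. In particular, Theorems 1 and 4 of Rangi et al. cannot hold without an additional term.

## 4 One algorithm for both stochastic and adversarial BwK

INF.BwK already has logarithmic stochastic regret, but it discards observations. We now give an algorithm whose exploration uses the full joint distribution of reward and cost.

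For a suboptimal action $i$ with outcome $(r,c)$, define

$$\kappa(i)=\sup_{\substack{\theta\ge0\\ \theta(1-c_{\min}e^*)<1}}\mathbf E\log\big(1-\theta(r-e^*c)\big),\qquad C^*=\sum_{i:\Delta(i)>0}\frac{g(i)}{\kappa(i)}.\tag{6}$$

The derivative at $\theta=0$ is $g(i)>0$, so $\kappa(i)\in(0,\infty]$.

> **Algorithm 2: INF++.BwK**
>
> Set $L=\lceil\log B\rceil$ and $\epsilon=L^{-1/8}$. If $K\Lambda^4>L^{1/8}$, run INF.BwK. Otherwise run the following phases until the budget is exhausted.
>
> **Phase 1.** Play each action $\lceil\sqrt L\rceil$ times. Let $\hat e(i)$ be its total reward divided by its total cost, and let $\hat e^*=\max_i\hat e(i)$. Set
> $$S=\{i:\hat e(i)\ge\hat e^*-8\epsilon\},\qquad \lambda=(\hat e^*-2\epsilon)^+,\qquad u_t(i)=r_t(i)-\lambda c_t(i),$$
> $$\Theta=\{k/L:\ k\in\{1,\dots,L^2\},\ (k/L)(1-c_{\min}\lambda)<1\}.$$
>
> **Phase 2.** Start INF.BwK on $S$. Set $M^\theta(i)=1$ for $i\notin S$ and $\theta\in\Theta$. In each round, select at most one action to *audit*, choosing $i\notin S$ with probability
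> $$\frac{1}{K\big(1+\sum_{\theta\in\Theta}M^\theta(i)\big)}.$$
> If $i$ is selected, pause INF.BwK, play $i$, and multiply each $M^\theta(i)$ by $1-\theta u_t(i)$. Otherwise let INF.BwK play. End the phase once there have been $L^2$ audits, or once the sum of $u_t(i_t)$ over its unaudited rounds is below $-L$.
>
> **Phase 3.** Run a fresh copy of INF.BwK on $[K]$.

The number $\lambda$ is a price for budget, and $u_t(i)$ is the profit of action $i$ at that price. The positive products $M^\theta(i)$ collect evidence that $i$ is unprofitable, and audits become rarer as the evidence grows. The audit probability makes the expected change of a suitable potential proportional to the mean profit of $i$. This limits the profit that an excluded action can earn in expectation, even against an adversary.

We first state the stochastic guarantee. Write

$$\mathcal R=K\Lambda+\sum_{i:\Delta(i)>0}\frac{\Lambda^2\log B}{\Delta(i)}.$$

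**Theorem 3.** *On every stochastic instance and for every $B\ge2$, both INF.BwK and INF++.BwK have regret $O(\mathcal R)$. In addition,*

$$\limsup_{B\to\infty}\frac{R(\mathrm{INF{+}{+}.BwK})}{\log B}\le C^*.$$

*The optimal action need not be unique.*

*Outline of the proof.* For INF.BwK, the reported losses form a stochastic MAB with gaps $\Delta(i)/\Lambda$. For INF++.BwK, with probability tending to one, $S$ is the set of optimal actions and $\lambda$ is close to $e^*$. Some $\log M^\theta(i)$ then grows at a rate close to $\kappa(i)$, so $i$ is audited about $\log B/\kappa(i)$ times. Phase 3 is reached with probability $o(1)$ and itself has logarithmic regret. The full proof is in Section 7.2.

The adversarial guarantee is unchanged.

**Theorem 4.** *For every adversary, every $B\ge2$ and every closed interval $I\subseteq[0,\Lambda]$,*

$$R(\mathrm{INF{+}{+}.BwK})\le|I|\,H+O\big(\Lambda\sqrt{KB}+\Lambda D(I)\big).$$

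*Outline of the proof.* The new case is Phase 2 with $i^*\notin S$. At price $\lambda$, the player loses little and $i^*$ gains little. What remains is their difference in spending, which is charged to $|I|H$. The full proof is in Section 7.3.

Even an algorithm designed only for the stochastic setting cannot improve on $C^*$.

**Theorem 5.** *Suppose an algorithm has regret $o(B^a)$ for every $a>0$ on every stochastic instance. Then $\liminf_{B\to\infty}R/\log B\ge C^*$ on every stochastic instance.*

*Proof.* We follow Lai and Robbins (1985) and Burnetas and Katehakis (1996), with the tilting of Honda and Takemura (2010). Fix a suboptimal action $i$ with law $\nu$. If $e^*=\Lambda$, then $C^*=0$ and (2) suffices. Otherwise put $u=r-e^*c$ and $\bar u=1-c_{\min}e^*>0$.

The function $\psi(\theta)=\mathbf E_\nu\log(1-\theta u)$ is concave and upper semicontinuous on $[0,1/\bar u]$. It has a maximizer $\theta^*>0$, and $\psi(\theta^*)=\kappa(i)$. For $\theta<\theta^*$,

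$$\mathbf E_\nu\frac1{1-\theta u}=1-\theta\psi'(\theta)\le1.$$

By Fatou's lemma, $m=\mathbf E_\nu[1/(1-\theta^*u)]\le1$. If $\theta^*<1/\bar u$, then $\psi'(\theta^*)=0$ and $m=1$. Hence

$$\nu'=\frac{\nu}{1-\theta^*u}+(1-m)\,\delta_{(1,c_{\min})}$$

is a probability law with $\mathbf E_{\nu'}u=(1-m)(\bar u-1/\theta^*)=0$. For $\xi\in(0,1)$, the law $\nu''=(1-\xi)\nu'+\xi\delta_{(1,c_{\min})}$ has efficiency above $e^*$, and $\mathrm{KL}(\nu\|\nu'')\le\kappa(i)-\log(1-\xi)$.

Let $N$ count the plays of $i$ through round $\tau$, and let $\mathbf P''$ refer to the instance in which $i$ has law $\nu''$. By (1), (2) and the hypothesis, both $\mathbf P(N\ge B/2)$ and $\mathbf P''(N<B/2)$ are $o(B^{a-1})$. By the Bretagnolle–Huber inequality and the chain rule, their sum is at least $\frac12\exp(-\mathbf E[N]\,\mathrm{KL}(\nu\|\nu''))$.

Letting $B\to\infty$ and then $a,\xi\to0$ gives $\liminf\mathbf E[N]/\log B\ge1/\kappa(i)$. Multiply by $g(i)$, sum over $i$, and use (2). ∎

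## 5 BwK with unbounded cost

For costs as large as $B^\alpha$, Rangi et al. proved a lower bound $\Omega(B^\alpha)$ and asked for an algorithm with regret $O(B^\alpha)$ when $\alpha>1/2$. No such algorithm exists for $\alpha<1$, even in the stochastic setting.

**Theorem 6.** *Fix $K$ and $\alpha\in[0,1)$, and let costs lie in $[1,B^\alpha]$. For large $B$, the minimax regret over stochastic instances is $\Theta(\sqrt K\,B^{(1+\alpha)/2})$. The same holds over adversarial instances in which $\mu_t(i^*)/\rho_t(i^*)$ is constant.*

*Proof.* Divide the costs and the budget by $B^\alpha$. The new parameters are $B'=B^{1-\alpha}$ and $\Lambda'=B^\alpha$, so $\Lambda'\sqrt{KB'}=\sqrt K\,B^{(1+\alpha)/2}$. The upper bound follows from Theorem 1 with $I$ a single point, together with (2). The lower bound is Theorem 2(a). ∎

## 6 Conclusion

Accepting each observation with probability equal to its cost turns BwK into an MAB game with one round per unit of budget. This gives logarithmic stochastic regret and the optimal rate $\sqrt{KB}/c_{\min}$, and it identifies the extra regret caused by the timing of spending. Adding audits gives the exact stochastic coefficient with the same adversarial bound.

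The adversarial terms are optimal in the worst-case sense of Theorem 2; we do not claim optimality on each sequence. Also, INF++.BwK differs from INF.BwK only at extremely large budgets, so INF.BwK is the one to implement. Approaching $C^*$ at moderate budgets, and handling several resources, remain open.

## 7 Appendix

### 7.1 Proof of Theorem 1

We use the following published result. Part (a) is from Theorem 1 of Zimmert and Seldin (2021). Part (b), without uniqueness of the best action, is due to Ito (2021); it is restated in Section 2 of Jin et al. (2023).

**Lemma 7.** *Let Tsallis-INF choose $J_1,J_2,\dots$ among at most $K$ actions, with losses $\ell_k(j)\in[0,1]$, and let $n\ge2$.*

*(a) If each vector $\ell_k$ is a function of $J_1,\dots,J_{k-1}$, then $\mathbf E\sum_{k\le n}(\ell_k(J_k)-\ell_k(i))\le O(\sqrt{Kn})$ for every $i$.*

*(b) In a stochastic MAB with gaps $d_j$, we have $\mathbf E\sum_{k\le n}d_{J_k}\le O\big(K+\sum_{j:d_j>0}\log n/d_j\big)$.*

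The next lemma allows pauses, so that it also applies inside INF++.BwK.

**Lemma 8.** *Start INF.BwK on $S$ after a fixed round $s_0$. Pause it during a random set $Q$ of at most $q$ rounds, in which other actions may be played. Suppose that whether $t\in Q$ is decided before round $t$, from earlier outcome vectors and separate coins only. Let $\sigma$ be a stopping time with $s_0\le\sigma\le\tau$, and put $P=(s_0,\sigma]$.*

*(a) For every $i\in S$,*

$$\mathbf E\sum_{t\in P}\big(\rho_t(i_t)\bar e_{t+1}(i)-\mu_t(i_t)\big)\le O(\Lambda\sqrt{KB})+2\Lambda^2q.$$

*(b) In the stochastic setting, if $S$ contains an optimal action, then $\mathbf E\sum_{t\in P\setminus Q}g(i_t)\le O(\mathcal R)$.*

*Proof.* For the analysis, let this copy of the algorithm run forever. Nothing changes through round $\sigma$. Let $a_1<a_2<\cdots$ be its accepted rounds, let $a_0=s_0$, and let $N$ count the accepted rounds in $P$.

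*The number of decisions.* The variable $Z=N-\sum_{t\in P\setminus Q}c_t(i_t)$ is a stopped martingale, and $\mathbf EZ^2\le B+1$ by (1). Put $n=\lceil2B\rceil+3$. Then $N+1-n\le Z-(B+1)$. Since $(x-b)^+\le x^2/(4b)$ for $b>0$,

$$\mathbf E(N+1-n)^+\le1/4.\tag{7}$$

*The induced game.* For $j\in S$, let $Y_k(j)$ be the ratio $r_t(j)/c_t(j)$ at the first round $t>a_{k-1}$ with $t\notin Q$ and $U_t\le c_t(j)$. The $k$th reported loss is $1-Y_k(J_k)/\Lambda$. Put

$$\chi_k=\mathbf 1\{a_{k-1}\le\sigma\}=\mathbf 1\{k\le N+1\},$$

which is $\mathcal F_{a_{k-1}}$-measurable.

Condition on all outcomes, all $U_t$, and the coins that determine $Q$. Then $\ell_k(j)=\chi_k(1-Y_k(j)/\Lambda)$ is a function of $J_1,\dots,J_{k-1}$, and it agrees with the actual feedback whenever $\chi_k=1$. Lemma 7(a) and (7) give

$$\mathbf E\sum_k\chi_k\big(Y_k(i)-Y_k(J_k)\big)\le O(\Lambda\sqrt{KB}).\tag{8}$$

*The player's side.* Bounding the term $k=N+1$ by $\Lambda$ gives

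$$\mathbf E\sum_k\chi_kY_k(J_k)\le\Lambda+\mathbf E\sum_{t\in P\setminus Q}\mathbf 1\{U_t\le c_t(i_t)\}\frac{r_t(i_t)}{c_t(i_t)}\le\Lambda+\mathbf E\sum_{t\in P}\mu_t(i_t).\tag{9}$$

*The comparator's side.* Let $X_s$ be $r_t(i)/c_t(i)$ at the first $t\ge s$ with $U_t\le c_t(i)$, ignoring $Q$. Then $X_s$ is independent of $\mathcal F_{s-1}$, and $\mathbf EX_s=\bar e_s(i)$.

Call $s>s_0$ *spoiled* if some $t\in Q$ with $t\ge s$ has $U_v>c_{\min}$ for all $s\le v<t$. Unless $a_{k-1}+1$ is spoiled, $Y_k(i)=X_{a_{k-1}+1}$. Because $Q$ is independent of $(U_t)$, the expected number of spoiled rounds is at most $q\sum_{m\ge0}(1-c_{\min})^m=\Lambda q$. Therefore

$$\begin{aligned}
\mathbf E\sum_k\chi_kY_k(i)&\ge\mathbf E\sum_k\chi_k\,\bar e_{a_{k-1}+1}(i)-\Lambda^2q\\
&\ge\mathbf E\sum_{t\in P\setminus Q}\mathbf 1\{U_t\le c_t(i_t)\}\,\bar e_{t+1}(i)-\Lambda^2q\\
&\ge\mathbf E\sum_{t\in P}\rho_t(i_t)\,\bar e_{t+1}(i)-2\Lambda^2q.
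\end{aligned}$$

Together with (8) and (9), this proves (a).

For (b), the outcomes and coins $U_t$ of the rounds outside $Q$ form an i.i.d. sequence, because pauses are decided before the round is drawn. Given the past and $J_k=j$, the accepted ratio thus has a law that depends only on $j$, with mean $e(j)$. So Tsallis-INF faces a stochastic MAB with gaps $\Delta(j)/\Lambda$. A round outside $Q$ is accepted with conditional probability $\rho(i_t)$. Using (7),

$$\mathbf E\sum_{t\in P\setminus Q}g(i_t)=\mathbf E\sum_{k\le N}\Delta(J_k)\le\mathbf E\sum_{k\le n}\Delta(J_k)+\frac\Lambda4.$$

Lemma 7(b) completes the proof. ∎

We next convert efficiency into reward. Fix $I$, and write $D=D(I)$ and $\beta=\min I$. Let $\beta+\phi_t$ be the point of $I$ nearest to $\bar e_{t+1}(i^*)$, and let $d_t$ be the distance between them. Then $0\le\phi_t\le|I|$ and $\sum_{t\le T}d_t\le\Lambda D$. Define

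$$w_t=\big(\mu_t(i_t)-\beta\rho_t(i_t)\big)\mathbf 1\{t\le\tau\},\qquad \zeta_t=y_t\phi_t-w_t-|I|(y_t-z_t)^+.$$

**Lemma 9.** *Every strategy satisfies*

$$R\le|I|H+D+3\Lambda+\mathbf E\sum_{t\le\tau}\zeta_t.\tag{10}$$

*For $t\le\tau$, we have $\zeta_t\le\Lambda$ and*

$$\zeta_t\le\rho_t(i_t)\bar e_{t+1}(i^*)-\mu_t(i_t)+d_t.\tag{11}$$

*Proof.* By (3) and (1),

$$G(i^*)\le\Lambda+\mathbf E\sum_ty_t\bar e_{t+1}(i^*)\le\Lambda+D+\beta(B+1)+\mathbf E\sum_ty_t\phi_t.$$

Also $G(\mathcal A)\ge\beta B-1+\mathbf E\sum_tw_t$. Subtract, use the definition of $H$, and note that $\zeta_t\le0$ for $t>\tau$. This gives (10).

For $t\le\tau$,

$$\zeta_t\le z_t\phi_t-w_t=\rho_t(i_t)(\beta+\phi_t)-\mu_t(i_t),$$

which implies the other two bounds. ∎

*Proof of Theorem 1.* Apply Lemma 8(a) with $s_0=0$, $Q=\emptyset$ and $\sigma=\tau$. The lost final reward is at most $1$, so (4) follows. The same application with $i=i^*$, inserted into (11) and (10), gives (5). ∎

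### 7.2 Proof of Theorem 3

Lemma 8(b) and (2) prove the claim for INF.BwK. For INF++.BwK we may therefore assume

$$K\Lambda^4\le L^{1/8}.\tag{12}$$

In particular $L\ge256$, and Phase 1 ends at round $s_0=K\lceil\sqrt L\rceil\le L<B$. Let $\sigma\le\tau$ be the last round of Phase 2, and put $P=(s_0,\sigma]$.

Conditionally on $\mathcal F_{s_0}$, Lemma 8 applies to Phase 2 with $q=L^2$. Indeed, take $Q$ to be the first $L^2$ audit rounds when the audit rule runs forever. That rule uses only its own coins and the outcomes of audited actions. Conditionally on $\mathcal F_\sigma$, the lemma applies to Phase 3 with $q=0$.

We also use that, for $x\in[0,\Lambda]$, the quantity $r-xc$ lies in $[-x,1-xc_{\min}]$, an interval of length at most $\Lambda$.

**Lemma 10.** *For any adversary, conditionally on $\mathcal F_{s_0}$, every $i\notin S$ and every stopping time $\sigma'\in[s_0,\sigma]$ satisfy*

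$$\mathbf E\sum_{s_0<t\le\sigma'}\big(\mu_t(i)-\lambda\rho_t(i)\big)\le2KL^3.\tag{13}$$

*Moreover,*

$$\mathbf E\sum_{t\in P}\big(\mu_t(i_t)-\lambda\rho_t(i_t)\big)\ge-3\Lambda L^2.\tag{14}$$

*Proof.* Consider the potential

$$\Phi=\sum_{\theta\in\Theta}\frac{M^\theta(i)}\theta-\sum_{\text{past audits }t\text{ of }i}u_t(i).$$

Initially $\Phi\le L^3$. Throughout the phase $\Phi\ge-L^2$, since $M^\theta(i)>0$ and $u_t(i)\le1$. An audit of $i$ changes $\Phi$ by $-u_t(i)(1+\sum_\theta M^\theta(i))$, and other rounds leave it unchanged. Its conditional expected change in round $t$ is therefore exactly $-(\mu_t(i)-\lambda\rho_t(i))/K$. Optional stopping gives (13).

For (14), the stopping rule keeps the unaudited profit at least $-L-\Lambda$. The audits contribute at least $-\Lambda L^2$. ∎

We now bound $\bar R$, which suffices by (2). Assume that some action is suboptimal, since otherwise $\bar R=0$.

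**Phase 1.** This phase contributes $\lceil\sqrt L\rceil\sum_ig(i)$. As $g(i)\le\Delta(i)\le\Lambda$, this is both $O(\mathcal R)$ and $o(\log B)$.

Let $\mathcal E$ be the event that $|\hat e(i)-e(i)|\le\epsilon$ for all $i$. If it fails for $i$, the sample mean of the centered variable $r-e(i)c$ exceeds $\epsilon/\Lambda$ in absolute value. Hoeffding's inequality and (12) give

$$\mathbf P(\mathcal E^c)\le2K\exp\big(-2L^{1/4}/\Lambda^4\big)\le2L^{1/8}\exp(-L^{1/8}).\tag{15}$$

**Phase 2 when $\mathcal E$ fails.** Condition on $\mathcal F_{s_0}$. If $S$ contains an optimal action, Lemma 8(b) bounds the contribution by $O(\mathcal R)+\Lambda L^2$.

Otherwise, (13) for an optimal action gives $(e^*-\lambda)^+\,\mathbf E|P|\le2\Lambda KL^3$. Since $g(i)=(e^*-\lambda)\rho(i)-(\mu(i)-\lambda\rho(i))$, inequality (14) bounds the contribution by $2\Lambda KL^3+3\Lambda L^2$.

In both cases the bound is $O(\mathcal R+L^4)$. After multiplication by $\mathbf P(\mathcal E^c)$, it is both $O(\mathcal R)$ and $o(1)$, by (15).

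**Phase 2 when $\mathcal E$ holds.** Condition again on $\mathcal F_{s_0}$. We have

$$e^*-3\epsilon\le\lambda\le(e^*-\epsilon)^+,\qquad \Delta(i)>6\epsilon\ \text{ for }i\notin S,\qquad\Delta(i)\le10\epsilon\ \text{ for }i\in S.\tag{16}$$

So $S$ contains all optimal actions, and the unaudited rounds contribute $O(\mathcal R)$.

Let $A(i)$ count the audits of $i\notin S$. Put $W=\log(TL^2)+\log(1+\Lambda L)$, which is both $O(\log B)$ and $(1+o(1))\log B$. We claim that, for every $\theta\in\Theta$ with $\psi=\mathbf E\log(1-\theta u_t(i))>0$,

$$\mathbf EA(i)\le1+W/\psi.\tag{17}$$

Along the audits of $i$, $\log M^\theta(i)$ follows a random walk with mean step $\psi$ and bounded steps, each at most $\log(1+\Lambda L)$. By Wald's identity, this walk first reaches $\log(TL^2)$ within $W/\psi$ steps in expectation. From then until its next audit, $i$ is selected with probability at most $1/(TL^2)$ per round. So another audit occurs with probability at most $L^{-2}$. There are at most $L^2$ audits in all, and (17) follows.

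**The bound for every budget.** For $i\notin S$, let $\delta=\lambda-e(i)$. By (16), $\delta\ge\Delta(i)/2>3\epsilon$. By (12), the interval $[\delta/(4\Lambda^2),\delta/(2\Lambda^2)]\subseteq(0,1/2]$ has length at least $1/L$, so it contains some $\theta\in\Theta$.

Since $|u_t(i)|\le\Lambda c_t(i)$, we have $\mathbf Eu_t(i)^2\le\Lambda^2\rho(i)$. The inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$ then gives

$$\psi\ge\rho(i)\big(\theta\delta-\theta^2\Lambda^2\big)\ge\frac{\rho(i)\Delta(i)^2}{32\Lambda^2}.$$

By (17), $g(i)\,\mathbf EA(i)\le\Lambda+32\Lambda^2W/\Delta(i)$. The audits therefore contribute $O(\mathcal R)$. So does Phase 3, by Lemma 8(b). This proves the first assertion.

**The asymptotic bound.** Fix the instance and let $B\to\infty$. On $\mathcal E$, (16) shows that $S$ is eventually exactly the set of optimal actions. The unaudited rounds then contribute zero.

For a suboptimal $i$, fix any $\theta_0$ admissible in (6) whose objective value $\kappa_0$ is positive. Uniformly on $\mathcal E$, we have $\lambda\to e^*$, and $\theta=\lfloor L\theta_0\rfloor/L$ eventually belongs to $\Theta$. The function $\log(1-\theta(r-\lambda c))$ converges uniformly to $\log(1-\theta_0(r-e^*c))$, whose argument is bounded away from zero. Thus (17) gives

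$$\mathbf EA(i)\le(1+o(1))\frac{\log B}{\kappa_0}.$$

Letting $\kappa_0\uparrow\kappa(i)$ shows that the audits on $\mathcal E$ contribute at most $(C^*+o(1))\log B$.

It remains to bound the probability of reaching Phase 3. On $\mathcal E$, the expected number of audits is $o(L^2)$. By Markov's inequality, the limit of $L^2$ audits is reached with probability $o(1)$.

For large $B$, each unaudited profit has conditional mean at least $\epsilon/\Lambda$ and lies in an interval of length at most $\Lambda$. Let $V_t$ be the running sum of these profits. By Hoeffding's lemma, $\exp(-8\epsilon V_t/\Lambda^3)$ is a supermartingale. By the maximal inequality, $V_t$ ever falls below $-L$ with probability at most $\exp(-8\epsilon L/\Lambda^3)=o(1)$.

Together with (15), this shows that Phase 3 is reached with probability $o(1)$. Its contribution is $o(1)\cdot O(\mathcal R)=o(\log B)$. ∎

### 7.3 Proof of Theorem 4

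If (12) fails, Theorem 1 applies. Otherwise we use the notation of Sections 7.1 and 7.2. Since $L^4=O(\sqrt B)$, by (10) it suffices to show that each phase contributes at most $O(\Lambda\sqrt{KB}+\Lambda D+L^4)$ to $\mathbf E\sum_{t\le\tau}\zeta_t$.

Phase 1 contributes at most $\Lambda L$. Phase 3 is covered by (11) and Lemma 8(a). For Phase 2, condition on $\mathcal F_{s_0}$. If $i^*\in S$, use (11) and Lemma 8(a) with $q=L^2$.

Suppose that $i^*\notin S$. Put $x=\lambda-\beta$ and $b=2KL^3+\Lambda+D$. By (13), (3) and the definition of $D$, every stopping time $\sigma'\in[s_0,\sigma]$ satisfies

$$\mathbf E\sum_{s_0<t\le\sigma'}\rho_t(i^*)(\phi_t-x)\le b.\tag{18}$$

Write

$$Y=\mathbf E\sum_{t\in P}y_t,\qquad Z=\mathbf E\sum_{t\in P}z_t,\qquad F=\mathbf E\sum_{t\in P}y_t\phi_t.$$

Since $\tau^*>B>s_0$, we may take $\sigma'=\min(\sigma,\tau^*)$ in (18). This gives $F\le xY+b$. Also $F\le|I|Y$. We claim that

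$$F-xZ\le|I|(Y-Z)^++2\Lambda b.\tag{19}$$

There are three cases.

- If $x>|I|$, then $F-xZ\le|I|(Y-Z)$.
- If $0\le x\le|I|$, then $F-xZ\le x(Y-Z)+b$.
- If $x<0$, then $F\le b$. Taking $\sigma'=\sigma$ in (18) and using $\phi_t\ge0$ gives $|x|\,\mathbf E\sum_{t\in P}\rho_t(i^*)\le b$. Since $z_t\le\Lambda\rho_t(i^*)$, we get $|x|Z\le\Lambda b$.

This proves (19). By (14), $\mathbf E\sum_{t\in P}w_t\ge xZ-3\Lambda L^2$. Also $(Y-Z)^+\le\mathbf E\sum_{t\in P}(y_t-z_t)^+$. Combining these with (19) and (12),

$$\mathbf E\sum_{t\in P}\zeta_t\le2\Lambda b+3\Lambda L^2=O(\Lambda D+L^4).\qquad∎$$
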